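# Random Sketches Catch Up with Full Hessians: Global $\tilde O(k^{-7/2})$ Convergence from Low-Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function on $\mathbb R^d$ with Lipschitz Hessian, using queries that return one gradient and $\tau$ Hessian-vector products. We give a randomized method whose error after $k\ge\tilde O(d/\tau)$ queries is
$$\tilde O\big(k^{-7/2}+(d/\tau)^{1/3}k^{-11/3}\big).$$
The leading term is the optimal rate of methods that see the whole Hessian at every step, and it carries no factor of $d/\tau$. Nothing is assumed about the conditioning or the spectrum. We also show that every deterministic method has error $\Omega((d/\tau)^{1/2}k^{-7/2})$, so randomization is necessary. The proof rests on an amortization: each direction of large curvature that the method has to sketch also shrinks an ellipsoid containing the minimizer.

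## 1 Introduction

The global theory of Newton's method for convex functions with Lipschitz Hessian is essentially complete. Cubic regularization gives the rate $O(k^{-2})$ (Nesterov and Polyak, 2006). Acceleration improves it to $O(k^{-3})$ (Nesterov, 2008) and then to $O(k^{-7/2})$ (Monteiro and Svaiter, 2013; Carmon et al., 2022; Kovalev and Gasnikov, 2022), which is optimal (Arjevani et al., 2019). These bounds involve neither the dimension nor the Lipschitz constant of the gradient. Each step, however, uses a full Hessian.

### 1.1 The price of low-rank access

Subspace Newton methods look at the Hessian in only $\tau\ll d$ directions per step. Write $n=d/\tau$. The methods RSN (Gower et al., 2019) and SSCN (F. Hanzely et al., 2020) converge as $O(k^{-1})$.

S. Hanzely (2023) set out to match the global rate of full Newton methods with low-rank steps. His method SGN has error $O(n^2k^{-2})$ on semi-strongly self-concordant functions. It needs sketches that are unbiased in the local Hessian norm, and the construction he gives for them uses $\nabla^2f(x)^{-1/2}$. His paper also asks whether SSCN, which is designed for Lipschitz Hessians, can reach the rate $k^{-2}$.

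Later work uses Krylov subspaces (Jiang et al., 2024), cyclic probes (Mokhtari and Patitucci, 2026) and compressed corrections (Bergou et al., 2026). The best bound we know of comes from lazy Hessians (Doikov et al., 2023), where one assembles a full Hessian from $\lceil n\rceil$ queries and then reuses it. Zhang et al. (2026) obtain error $\tilde O(n^{1/2}k^{-7/2})$ in this way and prove that deterministic lazy methods cannot do better.

All these guarantees remain worse than the full-Hessian rate by a power of $n$ or of $k$. We show that this loss can be removed from the leading term.

**Table 1.** Error after $k$ queries, with $n=d/\tau$. Logarithms and problem constants are omitted. The last three rows assume $k\gtrsim n$.

| Method | Hessian information per query | Error |
|---|---|---|
| Optimal Newton methods | $\nabla^2f(x)$ | $k^{-7/2}$ |
| SSCN | $S^\top\nabla^2f(x)S$ | $nk^{-1}$ |
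| SGN (different function class) | $S^\top\nabla^2f(x)S$, Hessian-dependent law of $S$ | $n^2k^{-2}$ |
| Lazy Hessians (Zhang et al.) | $\nabla^2f(x)S$ | $n^{1/2}k^{-7/2}$ |
| Any deterministic method (**Theorem 2**) | $\nabla^2f(x)S$ | $\gtrsim n^{1/2}k^{-7/2}$ |
| **Algorithm 1 (Theorem 1)** | $\nabla^2f(x)S$ | $k^{-7/2}+n^{1/3}k^{-11/3}$ |

### 1.2 Contributions

- **The full-Hessian rate from low-rank queries.** After about $n^2$ queries our error bound equals the optimal second-order bound, up to logarithms. To our knowledge this is the first such guarantee without spectral assumptions.
- **A short warm-up.** After $\tilde O(n)$ queries the error is already $\tilde O(k^{-10/3})$, with no factor of $n$. This is faster than accelerated cubic Newton with exact Hessians.
- **No Hessian-dependent sampling assumption.** The sketches are built from Gaussian matrices and earlier answers, and every query used to build them is counted.
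- **Randomization is necessary.** No deterministic choice of sketches, however adaptive, improves on lazy Hessians by more than logarithms.

Several ingredients are borrowed. The outer loop is a contracting proximal method (Doikov and Nesterov, 2020), with a fixed schedule as in Kovalev and Gasnikov (2022). It merges quadratic bounds as in Drusvyatskiy et al. (2018). Lemmas 4 and 5 adapt the extrapolated objective and the subsolver of Zhang et al. (2026), and Theorem 2 uses their block chain. Determinant potentials appear in online Newton methods (Hazan et al., 2007) and in preconditioner learning (Dunagan and Harvey, 2007; Vladu, 2023).

The new part is Lemmas 2 and 6–8. They turn observed curvature into a localization of the minimizer, and so bound the total rank that must be sketched.

### 1.3 Objective

Let $f:\mathbb R^d\to\mathbb R$ be convex and twice differentiable, with a minimizer $x^*$ and $f^*=f(x^*)$. We are given $x_{\rm in}$ and $L,R>0$ such that
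$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\text{for all }x,y,\qquad \|x_{\rm in}-x^*\|\le R.\tag{1}$$
For $1\le\tau\le d$, a **rank-$\tau$ query** submits $x\in\mathbb R^d$ and $S\in\mathbb R^{d\times\tau}$, and receives $\nabla f(x)$ and $\nabla^2f(x)S$. With automatic differentiation this costs $O(\tau)$ gradient evaluations, which can run in parallel. We count queries only. Our method stores $d\times d$ matrices and uses exact dense linear algebra.

For target accuracy $\varepsilon$ and failure probability $\delta$, put
$$n=d/\tau,\qquad Q=LR^3/\varepsilon .$$
We assume $Q\ge2$. The notation $\tilde O$ hides powers of $\log(dQ/\delta)$. We write $\|h\|_M^2=h^\top Mh$ and
$$D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$
A matrix inequality "on a subspace" compares the quadratic forms restricted to that subspace. All proofs are in the appendix.

### 1.4 Normalized geometry

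One initial Hessian removes all dependence on conditioning.

**Lemma 1.** After $\lceil n\rceil$ queries, an affine change of variables and a rescaling of $f$ reduce the problem to the following one. The Hessian of $f$ is $1$-Lipschitz,
$$\nabla^2f(0)\preceq I,\qquad f(0)-f^*+\tfrac12\|x^*\|^2\le\tfrac14,\tag{2}$$
and the target accuracy is $1/(27Q)$.

## 2 Algorithm

### 2.1 Curvature localizes the solution

Accelerated methods keep $D_f(x^*,x_t)$ small on average, and their analyses usually discard this term. The next lemma shows that it confines $x^*-x_t$ in all directions of large curvature at once.

**Lemma 2.** Let $F$ be convex with $L$-Lipschitz Hessian, and let $H=\nabla^2F(x)$. For $h\ne0$,
$$D_F(x+h,x)\ \ge\ \frac{\|Hh\|^2}{4\|H\|+2L\|h\|}.$$

### 2.2 Sketches of adaptive rank

We find these directions by randomized subspace iteration (Halko et al., 2011), doubling the block size as needed.

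**Lemma 3.** Let $A\succeq0$ be a $d\times d$ matrix, $\mu>0$ and $\zeta\in(0,1)$. A procedure $\mathrm{Sketch}(A,\mu)$ returns a subspace $W$, the action of $A$ on $W$, and a symmetric matrix $\hat A$. It uses $O(\log^2(2d/\zeta))\cdot(1+\dim W/\tau)$ products of $A$ with $d\times\tau$ matrices. It always satisfies (i), and with probability at least $1-\zeta$ it *succeeds*, meaning that (ii) and (iii) also hold:

- (i) $A\succeq\frac\mu4I$ on $W$;
- (ii) $A$ has at most $2\dim W$ eigenvalues larger than $\mu$;
- (iii) $\hat A\preceq A\preceq\hat A+3\mu I$.

### 2.3 Radial averages

For an integer $J\ge1$ and $0\le j\le J$, set $s_j=2-2^{-j}$ and $\kappa_j=\kappa_08^{-j}$, where $\kappa_0$ is chosen so that $\sum_j\kappa_js_j=1$. Then $\frac45\le\kappa_0\le1$, $\sum_j\kappa_j\le1$ and $\sum_j\kappa_js_j^3\le4$. The *radial average* of $F$ about $w$ is
$$F^w(u)=F(w)+\sum_{j=0}^J\kappa_j\big[F(w+s_j(u-w))-F(w)\big].$$
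Its Hessian is controlled by the Hessian of $F$ at the single point $w$.

**Lemma 4.** Let $F$ be convex with $L$-Lipschitz Hessian. Then $F^w$ is convex with $4L$-Lipschitz Hessian, and
$$F(u)\le F^w(u)\le\tfrac12F(w)+\tfrac12F(2u-w).\tag{3}$$
Put $w_j=w+s_j(u-w)$. Suppose affine functions $\ell_j\le F$ satisfy
$$\sum_j\kappa_j\big[(F-\ell_j)(w)+(F-\ell_j)(w_j)\big]\le\Gamma .$$
Then
$$\nabla^2F^w(u)\preceq500\Big(\nabla^2F(w)+(L^2\Gamma)^{1/3}I+8^{-J}L\|u-w\|I\Big).\tag{4}$$

### 2.4 The proximal subproblem

Let $\varphi$ be $1$-strongly convex with $\Lambda$-Lipschitz Hessian, minimizer $u^*$ and minimum $\varphi^*$. Given $\mu_0\ge1$, define
$$\mu(\Delta)=\mu_0+2500(\Lambda^2\Delta)^{1/3}.$$

**Definition 1.** A radius $r\in(0,2]$ is *$b$-admissible* if $\|u^*\|\le r$ and the following holds. Whenever $\Delta\ge r^2$, $\|w\|\le r$ and $\varphi(w)-\varphi^*\le\Delta$, the matrix $\nabla^2\varphi(w)$ has at most $b$ eigenvalues that are at least $\mu(\Delta)/4$.

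**Lemma 5.** There is a procedure $\mathrm{Prox}(r)$, with inputs $r,\Lambda,\mu_0,\eta,\zeta$, that only ever returns points $u$ with $\|\nabla\varphi(u)\|\le\eta$. Suppose that $r$ is $b$-admissible, that $\nabla^2\varphi\preceq BI$ on $\{\|u\|\le 2\}$, and that its calls to Sketch succeed. Then it returns after $O(\log(2+B/\eta))$ such calls and
$$\tilde O\big(b/\tau+\sqrt{\mu_0}+(\Lambda r)^{1/3}\big)$$
rank-$\tau$ queries to $\varphi$. Here $\tilde O$ hides powers of $\log(2+d+\Lambda+B+1/\eta+1/\zeta)$.

### 2.5 The method

We work with the normalized problem (2) and set
$$K=\min\big\{Q^{3/10},\ \max\{Q^{2/7},\,n^{1/11}Q^{3/11}\}\big\},\qquad\theta=\frac{K^6}{4Q^2}\le\frac14,\qquad\sigma_t=(1-\theta)^t .$$
Let $T$ be the first integer with $\sigma_T\le1/(27Q)$. Then $\sigma_T\ge1/(36Q)$ and $T=O(\theta^{-1}\log Q)$. Put $\eta=\sigma_T/(8T)$ and $\zeta=\delta Q^{-C}$, where $C$ is a large absolute constant. The radial averages of $f$ use $J=\lceil\log_8\sigma_T^{-3/2}\rceil$.

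> **Algorithm 1: Amortized Sketchy Newton**
>
> Start with $x_0=z_0=0$, $M_0=I$, $b_0=0$. For $t=0,\dots,T-1$:
>
> **1. Form the subproblem.** Put $\bar M_t=(1-\theta)M_t$, $\ N_t=\bar M_t/\theta^2$, $\ y_t=(1-\theta)x_t+\theta z_t$, and
> $$\Phi_t(x)=f^{x_t}(x)+\tfrac12\|x-y_t\|_{N_t}^2 .$$
>
> **2. Solve it.** Find $x_{t+1}$ that passes the test
> $$\|\nabla\Phi_t(x_{t+1})\|_{N_t^{-1}}\le\eta,\tag{5}$$
> and put $z_t^+=x_t+(x_{t+1}-x_t)/\theta$.
>
> **3. Sketch the curvature.** With $H=\nabla^2f(x_{t+1})$, obtain $W$ from $\mathrm{Sketch}(\bar M_t^{-1/2}H\bar M_t^{-1/2},K^2)$. Put $b_{t+1}=\dim W$. Let $\Pi$ be the Euclidean orthogonal projector onto $\bar M_t^{-1/2}W$.
>
> **4. Shrink the ellipsoid.** Put
> $$Y_t=\tfrac\theta9H\Pi H,\qquad M_{t+1}=\bar M_t+Y_t,\qquad z_{t+1}=M_{t+1}^{-1}\big(\bar M_tz_t^++Y_tx_{t+1}\big).$$
>
> Return $x_T$.

The matrix $Y_t$ is computed from products already obtained in step 3. In step 2 we apply Lemma 5 with
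$$\varphi_t(u)=\Phi_t(y_t+N_t^{-1/2}u),\qquad\Lambda_t=4\theta^3\sigma_{t+1}^{-3/2},\qquad\mu_0=5000(1+\theta^2K^2).\tag{6}$$
The right radius is unknown. We therefore run $\mathrm{Prox}(r)$ for every $r$ in the grid $\{2,1,\frac12,\dots\}\cap[\eta,2]$, giving the runs one query each in turn, and stop as soon as one of them returns.

### 2.6 One step decrease and total rank

Define
$$V_t=f(x_t)-f^*+\tfrac12\|z_t-x^*\|_{M_t}^2,$$
$$E_t(x)=\tfrac12\|x-y_t\|_{N_t}^2+\tfrac12\sum_j\kappa_jD_f\big(x_t,\ x_t+s_j(x-x_t)\big).$$
The first lemma says that enlarging the metric in step 4 does not slow the method down.

**Lemma 6.** Whatever subspaces step 3 returns,
$$\sigma_tI\preceq M_t\preceq I,\qquad V_t\le\sigma_t/2,\qquad\|x_t-x^*\|\le1,\qquad\|z_t-x^*\|\le1 .$$
Every $x$ that passes test (5) at step $t$ has $E_t(x)\le\frac12$. Moreover, $\sum_{t<T}E_t(x_{t+1})/\sigma_{t+1}\le\frac12$.

Since the metric stays bounded, it cannot be enlarged too often.

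**Lemma 7.** We always have $\displaystyle\sum_{t\le T}b_t=O\Big(d\Big(1+\frac{Q}{\theta K^4}\Big)\log Q\Big)$.

Finally, the rank found at $x_t$ controls the Hessians that must be sketched in the next subproblem.

**Lemma 8.** The function $\varphi_t$ is $1$-strongly convex with $\Lambda_t$-Lipschitz Hessian, and $\nabla^2\varphi_t\preceq Q^{O(1)}I$ on $\{\|u\|\le2\}$. Suppose that $t=0$ or that the call to Sketch defining $b_t$ succeeded. If $x$ passes test (5) and $\sqrt{2E_t(x)}+\eta\le r\le2$, then $r$ is $2b_t$-admissible for $\varphi_t$.

## 3 Main convergence results

### 3.1 Global $\tilde O(k^{-7/2})$ convergence

**Theorem 1.** Assume (1) and run Algorithm 1 after the reduction of Lemma 1. Whenever it terminates, its output $\hat x$, in the original variables, satisfies $f(\hat x)-f^*\le\varepsilon$. With probability at least $1-\delta$, it terminates within
$$\tilde O\left(\frac d\tau+\Big(\frac{LR^3}\varepsilon\Big)^{2/7}+\Big(\frac d\tau\Big)^{1/11}\Big(\frac{LR^3}\varepsilon\Big)^{3/11}\right)\tag{7}$$
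rank-$\tau$ queries. This count is always $\tilde O(n+Q^{3/10})$, and it is $\tilde O(Q^{2/7})$ when $Q\ge n^7$.

Equivalently, given a budget $k\ge n\,\mathrm{polylog}(dk/\delta)$, one can choose $\varepsilon$ so that
$$f(\hat x)-f^*=\tilde O\Big(LR^3\big(k^{-7/2}+n^{1/3}k^{-11/3}\big)\Big).\tag{8}$$
The second term is at most $k^{-10/3}$ for $k\ge n$, and at most $k^{-7/2}$ for $k\ge n^2$.

Two choices of $\tau$ show the savings when $d\ge Q^{3/10}$.

- With $\tau=\lceil d/Q^{1/7}\rceil$, the method uses $\tilde O(Q^{2/7})$ rounds and $\tilde O(dQ^{1/7})$ Hessian-vector products. Forming a Hessian in each of these rounds would take about $dQ^{2/7}$ products.
- With $\tau=\lceil d/Q^{3/10}\rceil$, it uses $\tilde O(Q^{3/10})$ rounds and $\tilde O(d)$ products in total.

### 3.2 Two-sided sketches

SSCN and SGN observe only $S^\top\nabla f(x)$ and $S^\top\nabla^2f(x)S$. Theorem 1 transfers to this weaker oracle.

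**Corollary 1.** Assume (1) and $\tau\ge2$. With probability at least $1-\delta$, a budget of $k\ge n^2\,\mathrm{polylog}(dk/\delta)$ two-sided queries of size $\tau$ gives error $\tilde O(LR^3(n/k)^{10/3})$. If also $k\ge n^3$, the error is $\tilde O(LR^3(n/k)^{7/2})$.

After this warm-up, the oracle of SSCN therefore supports a rate faster than the $(n/k)^2$ of SGN, without a Hessian-dependent sampling distribution.

### 3.3 Deterministic sketches cannot do this

**Theorem 2.** Let $m=\lfloor d/(2\tau)\rfloor$ and suppose $1\le m\le k\le d/12$. For every deterministic method that makes $k$ rank-$\tau$ queries, even with function values included, there is a convex $f$ satisfying (1) on which its output $\hat x$ has
$$f(\hat x)-f^*\ \ge\ \frac{LR^3\sqrt m}{6144\,k^{7/2}} .$$

The method of Zhang et al. (2026) attains this bound up to logarithms. Comparing with (8) for $n^2\lesssim k\le d/12$, random sketches reduce the worst-case error by a factor of $\sqrt{d/\tau}$, up to logarithms.

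### 3.4 How sharp the bound is

The first two terms of (7) correspond to known lower bounds.

- Randomized methods need $\tilde\Omega(d)$ matrix-vector products to minimize convex quadratics to inverse-polynomial accuracy (Braverman et al., 2020). Every positive multiple of such a quadratic has $L$-Lipschitz Hessian, so $\tilde\Omega(n)$ queries are needed.
- In sufficiently high dimension, $\Omega(Q^{2/7})$ queries are needed even with full Hessians. Arjevani et al. (2019) prove this for deterministic methods. Garg et al. (2021) prove it up to logarithms for randomized methods, in the formulation where one minimizes over a ball.

The third term of (7) is dominated by the other two unless $Q^{1/7}<n<Q^{3/10}$. In that range it exceeds their maximum by a factor of at most $Q^{1/77}$. We do not know whether it can be removed.

Cutting-plane methods use $\tilde O(d)$ sequential gradients. Theorem 1 is therefore of interest when $\tau$ is large and the count (7) is well below $d$.

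## References

- Y. Arjevani, O. Shamir, R. Shiff (2019). Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*
- A. Auslender, M. Teboulle (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*
- E. H. Bergou, I. Kissami, A. Takeda, P. Richtárik (2026). Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford (2022). Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*.
- N. Doikov, E. M. Chayti, M. Jaggi (2023). Second-order optimization with lazy Hessians. *ICML*.
- N. Doikov, Yu. Nesterov (2020). Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*
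- D. Drusvyatskiy, M. Fazel, S. Roy (2018). An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.*
- J. Dunagan, N. Harvey (2007). Iteratively constructing preconditioners via the conjugate gradient method. *STOC*.
- A. Garg, R. Kothari, P. Netrapalli, S. Sherif (2021). Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*.
- R. Gower, D. Kovalev, F. Lieder, P. Richtárik (2019). RSN: Randomized subspace Newton. *NeurIPS*.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Rev.*
- F. Hanzely, N. Doikov, P. Richtárik, Yu. Nesterov (2020). Stochastic subspace cubic Newton method. *ICML*.
- S. Hanzely (2023). Sketch-and-project meets Newton method: Global $O(k^{-2})$ convergence with low-rank updates. arXiv:2305.13082.
- E. Hazan, A. Agarwal, S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*
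- R. Jiang, P. Raman, S. Sabach, A. Mokhtari, M. Hong, V. Cevher (2024). Krylov cubic regularized Newton. *AISTATS*.
- D. Kovalev, A. Gasnikov (2022). The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*.
- A. Mokhtari, F. Patitucci (2026). Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608.
- R. Monteiro, B. Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*
- Yu. Nesterov (2008). Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*
- Yu. Nesterov, B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*
- A. Vladu (2023). Interior point methods with a gradient oracle. arXiv:2304.04550.
- X. Zhang, L. Chen, C. Liu, J. Zhang (2026). Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.

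# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Obtain $H=\nabla^2f(x_{\rm in})$ with $\lceil n\rceil$ queries. Let $q$ be the second-order Taylor polynomial of $f$ at $x_{\rm in}$, and let $\bar x$ minimize $q$ on the ball of radius $R$ about $x_{\rm in}$.

On this ball $|f-q|\le LR^3/6$. Optimality of $\bar x$ gives $q(x^*)-q(\bar x)\ge\frac12\|x^*-\bar x\|_H^2$. Hence
$$f(\bar x)-f^*+\tfrac12\|x^*-\bar x\|_H^2\le LR^3/3 .$$
Put $G=H+3LRI$ and $c=27LR^3$. Since $\|x^*-\bar x\|\le2R$,
$$f(\bar x)-f^*+\tfrac12\|x^*-\bar x\|_G^2\le\tfrac{19}3LR^3\le c/4 .$$
Also $\nabla^2f(\bar x)\preceq G$. So $u\mapsto c^{-1}f(\bar x+\sqrt c\,G^{-1/2}u)$ satisfies (2), and its Hessian has Lipschitz constant at most $L\sqrt c\,(3LR)^{-3/2}=1$. A query to this function is one query to $f$, and $\varepsilon/c=1/(27Q)$. ∎

### A.2 Proof of Lemma 2

For any $w$, the tangent inequality at $x+w$ gives
$$\begin{aligned}D_F(x+h,x)&\ge D_F(x+w,x)+\langle\nabla F(x+w)-\nabla F(x),h-w\rangle\\&\ge\langle Hw,h-w\rangle-\tfrac L2\|w\|^2\|h-w\|.\end{aligned}$$
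Take $w=\gamma Hh$ with $\gamma=(2\|H\|+L\|h\|)^{-1}$. Then $\|h-w\|\le\|h\|$, so the last expression is at least
$$\gamma\|Hh\|^2\big(1-\gamma\|H\|-\tfrac12\gamma L\|h\|\big)=\tfrac\gamma2\|Hh\|^2.\qquad∎$$

### A.3 Proof of Lemma 3

**The procedure.** Put $\omega=4d^5/\zeta^2$ and $q=\lceil\log_2(2\omega)\rceil$. Try the block sizes $p=1,2,4,\dots$, capping the last one at $d$. For each size:

1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times p}$.
2. Take a $p$-dimensional subspace $U$ containing the range of $A^q\Omega$, and apply $A$ to a basis of $U$.
3. Say that the size *passes* if $A\succeq\frac\mu4I$ on $U$.

Stop at the first failure, or after $p=d$. Let $W$ be the last subspace that passed, or $\{0\}$ if none did. With $\Pi$ the orthogonal projector onto the last subspace tried, return
$$\hat A=\Pi A+A\Pi-\Pi A\Pi=A-(I-\Pi)A(I-\Pi).$$
The last size is at most $\max\{1,2\dim W\}$. This gives the cost bound, and (i) holds by construction.

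**The success event.** Work in an eigenbasis with $\lambda_1\ge\dots\ge\lambda_d$. Split $A=\operatorname{diag}(A_1,A_2)$ and $\Omega=\binom{\Omega_1}{\Omega_2}$ after row $p$.

Each column of $\Omega_1^{-1}$ has norm distributed as $1/|g|$ with $g$ standard normal, and $\Pr(|g|\le s)\le s$. Also $\mathbb E\|\Omega_2\|_F\le d$. There are at most $d$ sizes. By a union bound and Markov's inequality, with probability at least $1-\zeta$ all sizes have $\|\Omega_1^{-1}\|_F\le2d^{5/2}/\zeta$ and $\|\Omega_2\|_F\le2d^2/\zeta$. Assume this event, so that $\|\Omega_2\Omega_1^{-1}\|\le\omega$.

Let $x=(x_1,0)$ be supported on coordinates with positive eigenvalues. Then $U$ contains $x+e(x)$, where
$$e(x)=\big(0,\ A_2^q\Omega_2\Omega_1^{-1}A_1^{-q}x_1\big)$$
and $A_1$ is inverted on that support.

**Proof of (ii).** Suppose $\lambda_p>\mu$. Then every $v\in U$ has the form $x+e(x)$. Its component on eigenvalues at most $\mu/2$ has norm at most $2^{-q}\omega\|x\|\le\|v\|/2$. Thus $v^\top Av\ge\frac38\mu\|v\|^2$, and the size passes.

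A failed size therefore has $\lambda_p\le\mu$, and at most $p-1\le2\dim W$ eigenvalues exceed $\mu$. If no size fails, then $W=\mathbb R^d$ and $\hat A=A$, so (ii) and (iii) are trivial.

**Proof of (iii).** Let $p$ be the failed size. Split a unit vector as $y'+y''$, where $y'$ is its component on eigenvalues above $2\mu$. Then $\|Ay''\|\le2\mu$, and
$$\operatorname{dist}(Ay',U)\le\|e(Ay')\|\le\mu^q\omega(2\mu)^{1-q}\le\mu .$$
Hence $\|(I-\Pi)A\|\le3\mu$, which gives $0\preceq A-\hat A\preceq3\mu I$. ∎

### A.4 Proof of Lemma 4

Convexity and the Lipschitz bound follow from $\nabla^2F^w(u)=\sum_j\kappa_js_j^2\nabla^2F(w_j)$. For $h=u-w$ and $s\in[1,2]$, convexity gives
$$s\big[F(w+h)-F(w)\big]\le F(w+sh)-F(w)\le\tfrac s2\big[F(w+2h)-F(w)\big].$$
Summing with weights $\kappa_j$ proves (3).

For (4), first consider any $x=\alpha w+(1-\alpha)v$ with $\alpha\in(0,1)$, and put $\gamma=\alpha F(w)+(1-\alpha)F(v)-F(x)$. For a unit vector $e$ and $\varrho>0$,
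$$F(x\pm\alpha\varrho e)\le\alpha F(w\pm\varrho e)+(1-\alpha)F(v).$$
Add the two inequalities and use Taylor's bound at $x$ and at $w$:
$$\alpha^2\varrho^2e^\top\nabla^2F(x)e-\tfrac L3\alpha^3\varrho^3\le\alpha\varrho^2e^\top\nabla^2F(w)e+\tfrac L3\alpha\varrho^3+2\gamma .$$
Take $\varrho^3=\gamma/(\alpha L)$, or let $\varrho\to0$ if $\gamma=0$. This yields
$$\nabla^2F(x)\preceq\alpha^{-1}\nabla^2F(w)+3\alpha^{-4/3}(L^2\gamma)^{1/3}I .$$

For $j<J$, apply this with $x=w_j$, $v=w_{j+1}$ and $\alpha=1-s_j/s_{j+1}\ge2^{-j-2}$. Subtracting $\ell_{j+1}$ from $F$ leaves $\gamma$ unchanged and makes the function nonnegative. So $\gamma\le\Gamma/\kappa_{j+1}\le\frac54\,8^{j+1}\Gamma$. For $j=J$, use $\nabla^2F(w_J)\preceq\nabla^2F(w)+2L\|u-w\|I$.

Now sum with weights $\kappa_js_j^2\le4\cdot8^{-j}$. The coefficient of $\nabla^2F(w)$ is at most $16\sum_j4^{-j}<22$. The coefficient of $(L^2\Gamma)^{1/3}$ is at most $24\cdot2^{8/3}(5/4)^{1/3}\sum_j2^{-2j/3}<500$. The remaining term is at most $8\cdot8^{-J}L\|u-w\|I$. ∎

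### A.5 Proof of Lemma 5

**The procedure.** Let $\mathcal B=\{\|u\|\le r\}$. Start with $w=0$ and $\Delta=\frac12\|\nabla\varphi(0)\|^2$. Before each phase, return $w$ if $\|\nabla\varphi(w)\|\le\eta$. Otherwise put
$$A=\nabla^2\varphi(w),\quad\mu=\mu(\max\{\Delta,r^2\}),\quad\rho=\min\{2r,\sqrt{2\Delta}\},\quad Z^2=2(\Delta+\mu\rho^2).$$
Call $\mathrm{Sketch}(A,\mu)$ and set $P=\hat A+4\mu I$. Abandon the run if $P$ is not positive definite. Let $\Psi=\varphi^w$ be the radial average with the least $J\ge1$ such that $8^J\ge9\Lambda\sqrt\Delta$. Set
$$\beta=2000,\qquad\gamma=\Delta/Z^2,\qquad\alpha=\sqrt{\gamma/(9\beta)},\qquad m=\lceil6/\alpha\rceil .$$
From $u_0=v_0=w$, take $m$ accelerated steps in the form of Auslender and Teboulle (2006):
$$\begin{aligned}p_i&=(1-\alpha)u_i+\alpha v_i,\\v_{i+1}&=\arg\min_{v\in\mathcal B}\ \alpha\langle\nabla\Psi(p_i),v\rangle+\tfrac\gamma2\|v-v_i\|_P^2,\\u_{i+1}&=(1-\alpha)u_i+\alpha v_{i+1}.\end{aligned}$$
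End the phase by replacing $w$ with $\frac1m\sum_{i<m}u_i$ and $\Delta$ with $\frac34\Delta$.

We show that the invariant $w\in\mathcal B$, $\varphi(w)-\varphi^*\le\Delta$ is maintained. It holds initially by strong convexity. Success of Sketch gives $A+\mu I\preceq P\preceq A+4\mu I$.

**A nearby comparison point.** Let $h=u^*-w$, so $\|h\|\le\rho$. Since $\nabla\varphi(u^*)=0$, for every $s\in(0,1]$,
$$\Delta\ge\int_0^1\xi\,h^\top\nabla^2\varphi(w+\xi h)h\,d\xi\ge\tfrac12s^2\,h^\top Ah-\tfrac13s^3\Lambda\rho^3 .$$
Taking $s=\min\{1,(\Delta/(\Lambda\rho^3))^{1/3}\}$ gives $h^\top Ah\le3\Delta+3\mu\rho^2$. Put $e(u)=\Psi(u)-\varphi^*$, which is nonnegative by (3). The midpoint $\bar u=(w+u^*)/2\in\mathcal B$ then satisfies
$$\|w-\bar u\|_P\le Z,\qquad e(\bar u)\le\Delta/2,$$
where the second bound is again (3).

**Smoothness on a level set.** Let $\mathcal L=\{u:e(u)\le26\Delta\}$. For $u\in\mathcal L$, (3) and strong convexity give $\|u-w\|\le9\sqrt\Delta$. Lemma 4 applies with $\ell_j\equiv\varphi^*$ and $\Gamma=\Delta+e(u)\le27\Delta$. It gives
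$$\nabla^2\Psi(u)\preceq500(A+4\mu I)\preceq\beta P\qquad\text{on }\mathcal L .$$
From $u\in\mathcal L$, the segment to $u-(\beta P)^{-1}\nabla\Psi(u)$ is a descent path and stays in $\mathcal L$. Since $e\ge0$, it follows that $\|\nabla\Psi(u)\|_{P^{-1}}^2\le2\beta e(u)$.

Thus $\sqrt e$ is $\sqrt{\beta/2}$-Lipschitz on $\mathcal L$ in the $P$-norm. In particular,
$$e(u)\le5\Delta\ \text{ and }\ \|u'-u\|_P\le4\sqrt{\Delta/\beta}\quad\Longrightarrow\quad u'\in\mathcal L.\tag{9}$$

**Progress.** Put $e_i=e(u_i)$ and $c_i=\frac\gamma2\|v_i-\bar u\|_P^2$, so that $e_0+c_0\le\frac32\Delta$. We prove by induction that, for $i<m$,
$$e_{i+1}+c_{i+1}\le(1-\alpha)e_i+c_i+\alpha\Delta/2.\tag{10}$$

Since $\alpha m\le7$, the earlier instances of (10) give $e_l+c_l\le5\Delta$ for $l\le i$. So $v_0,\dots,v_i$ and their convex combination $u_i$ lie within $P$-distance $\sqrt{10}Z$ of $\bar u$. Hence
$$\|p_i-u_i\|_P\le2\sqrt{10}\,\alpha Z\le3\sqrt{\Delta/\beta},$$
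and $p_i\in\mathcal L$ by (9). Projection is nonexpansive, so
$$\|u_{i+1}-p_i\|_P=\alpha\|v_{i+1}-v_i\|_P\le\frac{\alpha^2}\gamma\sqrt{52\beta\Delta}\le\sqrt{\Delta/\beta}.$$
By (9), the segment $[p_i,u_{i+1}]$ lies in $\mathcal L$.

Let $\ell\le\Psi$ be the tangent plane at $p_i$. Smoothness on this segment, $\beta\alpha^2\le\gamma$, and optimality of $v_{i+1}$ give
$$\begin{aligned}\Psi(u_{i+1})&\le(1-\alpha)\ell(u_i)+\alpha\ell(v_{i+1})+\tfrac\gamma2\|v_{i+1}-v_i\|_P^2\\&\le(1-\alpha)\Psi(u_i)+\alpha\Psi(\bar u)+c_i-c_{i+1}.\end{aligned}$$
This proves (10).

Summing (10) gives $\frac1m\sum_{i<m}e_i\le\frac\Delta2+\frac{3\Delta}{2\alpha m}\le\frac34\Delta$. Convexity and $\varphi\le\Psi$ now give the invariant for the next phase.

**Cost.** Initially $\Delta\le2B^2$. The stopping test holds once $\Delta\le\eta^2/(2B^2)$, since then $\|w-u^*\|\le\eta/B$. So there are $O(\log(2+B/\eta))$ phases.

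In each phase, admissibility and Lemma 3(i) give $\dim W\le b$, so the sketch costs $\tilde O(1+b/\tau)$ queries. The ratio $\mu(\Delta)/\Delta$ decreases in $\Delta$. Hence $\mu\rho^2/\Delta\le4\mu(r^2)$, both when $\Delta\ge r^2$ and when $\Delta<r^2$. Therefore
$$m=O\big(\sqrt{\mu(r^2)}\big)=O\big(\sqrt{\mu_0}+(\Lambda r)^{1/3}\big).$$
Each gradient of $\Psi$ takes $J+1=\tilde O(1)$ queries. ∎

### A.6 Proof of Lemma 6

We prove by induction that
$$\sigma_tI\preceq M_t\preceq I,\qquad\|x_t-x^*\|\le1,\qquad V_t\le\sigma_t/4+2\eta t .$$
Since $2\eta T=\sigma_T/4$, these imply $V_t\le\sigma_t/2$ and then $\|z_t-x^*\|\le1$. The case $t=0$ is (2).

**The proximal step.** Let $x$ be any point that passes (5). Put
$$z^+=x_t+(x-x_t)/\theta,\qquad x^\circ=(1-\theta)x_t+\theta x^*,\qquad p_j=x_t+s_j(x-x_t).$$
Note that $(1-\theta s_j)x_t+\theta s_jx^*-p_j=s_j(x^\circ-x)$. By the definition of $D_f$,
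$$\begin{aligned}(1-\theta s_j)f(x_t)+\theta s_jf^*={}&f(p_j)+s_j\langle\nabla f(p_j),x^\circ-x\rangle\\&+(1-\theta s_j)D_f(x_t,p_j)+\theta s_jD_f(x^*,p_j).\end{aligned}$$
Subtract $f(x_t)$, sum with weights $\kappa_j$, and add $f(x_t)$ back. Using $1-\theta s_j\ge\frac12$, $p_0=x$ and $\kappa_0\ge\frac45$, we get
$$\begin{aligned}(1-\theta)f(x_t)+\theta f^*\ge{}& f^{x_t}(x)+\langle\nabla f^{x_t}(x),x^\circ-x\rangle\\&+\tfrac12\sum_j\kappa_jD_f(x_t,p_j)+\tfrac45\theta D_f(x^*,x).\end{aligned}$$

Put $a=\|x^\circ-x\|_{N_t}=\|x^*-z^+\|_{\bar M_t}$. Since $x^\circ-y_t=\theta(x^*-z_t)$,
$$\tfrac12\|x^*-z_t\|_{\bar M_t}^2=\tfrac12\|x-y_t\|_{N_t}^2+\langle N_t(x-y_t),x^\circ-x\rangle+\tfrac12a^2 .$$
Add the last two displays. The inner products combine to $\langle\nabla\Phi_t(x),x^\circ-x\rangle\ge-\eta a$. Since $f^{x_t}\ge f$,
$$f(x)-f^*+\tfrac12a^2+\tfrac45\theta D_f(x^*,x)+E_t(x)\le(1-\theta)V_t+\eta a.\tag{11}$$

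All terms on the left of (11) are nonnegative, and $V_t,\eta\le\frac12$. So $a\le2$, and the right side is at most $\sigma_{t+1}/4+2\eta(t+1)\le\sigma_{t+1}/2$. This gives $E_t(x)\le\frac12$ and $a^2\le\sigma_{t+1}$. As $\bar M_t\succeq\sigma_{t+1}I$, we obtain $\|z^+-x^*\|\le1$. Since $x=(1-\theta)x_t+\theta z^+$, also $\|x-x^*\|\le1$.

**The metric update.** Now take $x=x_{t+1}$. Since $\|x_{t+1}\|\le2$, we have $H\preceq3I$. Hence $0\preceq Y_t\preceq\theta I$ and $\sigma_{t+1}I\preceq M_{t+1}\preceq I$. With $h=x^*-x_{t+1}$, Lemma 2 gives
$$\tfrac45\theta D_f(x^*,x_{t+1})\ge\tfrac45\theta\cdot\tfrac1{14}\|Hh\|^2\ge\tfrac\theta{18}\|\Pi Hh\|^2=\tfrac12\|h\|_{Y_t}^2 .$$

The point $z_{t+1}$ minimizes the nonnegative quadratic $v\mapsto\|v-z^+\|_{\bar M_t}^2+\|v-x_{t+1}\|_{Y_t}^2$. Evaluating this quadratic at $x^*$ shows that
$$\|x^*-z_{t+1}\|_{M_{t+1}}^2\le a^2+\|h\|_{Y_t}^2 .$$
Substituting both bounds into (11) yields
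$$V_{t+1}+E_t(x_{t+1})\le(1-\theta)V_t+2\eta ,$$
which closes the induction. Dividing by $\sigma_{t+1}$ and summing gives
$$\sum_{t<T}E_t(x_{t+1})/\sigma_{t+1}\le V_0+2\eta T/\sigma_T\le\tfrac12.\qquad∎$$

### A.7 Proof of Lemma 7

Let $v\ne0$ lie in the range of $\Pi$ at step $t$. Lemma 3(i) gives $v^\top Hv\ge\frac14K^2\,v^\top\bar M_tv$. Since $\Pi v=v$, Cauchy–Schwarz gives $\|\Pi Hv\|\,\|v\|\ge v^\top Hv$. Using $\bar M_t\succeq\sigma_TI$,
$$v^\top Y_tv\ge\frac\theta9\,\frac{(v^\top Hv)^2}{\|v\|^2}\ge\chi\,v^\top\bar M_tv,\qquad\text{where }\chi=\frac{\theta K^4\sigma_T}{144}.$$
By the Courant–Fischer theorem, the positive semidefinite matrix $\bar M_t^{-1/2}Y_t\bar M_t^{-1/2}$ has at least $b_{t+1}$ eigenvalues that are at least $\chi$. Hence
$$\det M_{t+1}\ge(1-\theta)^d(1+\chi)^{b_{t+1}}\det M_t .$$
Since $M_0=I$ and $M_T\preceq I$,
$$\sum_tb_t\le\frac{d\log(1/\sigma_T)}{\log(1+\chi)}\le d\,(1+1/\chi)\log(36Q).$$
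Finally, $1/\chi=O(Q/(\theta K^4))$. ∎

### A.8 Proof of Lemma 8

Put $F(u)=f(y_t+N_t^{-1/2}u)$ and $o=N_t^{1/2}(x_t-y_t)$. Then $\varphi_t=F^o+\frac12\|\cdot\|^2$, which is $1$-strongly convex. Since $N_t\succeq\sigma_{t+1}\theta^{-2}I$, the Hessian of $F$ is $(\Lambda_t/4)$-Lipschitz. By Lemma 4, the Hessian of $\varphi_t$ is $\Lambda_t$-Lipschitz.

Lemma 6 gives $\|x_t\|,\|y_t\|\le2$ and $\|o\|\le\|x_t-z_t\|\le2$. Also $\|N_t^{-1}\|=O(Q)$ and $\nabla^2f(p)\preceq(1+\|p\|)I$ for all $p$. These facts give the bound $Q^{O(1)}$ on $\{\|u\|\le2\}$.

Now let $x$ and $r$ be as in the statement, and put $u^+=N_t^{1/2}(x-y_t)$. Then $\|u^+\|\le\sqrt{2E_t(x)}$ and $\|\nabla\varphi_t(u^+)\|\le\eta$. Strong convexity gives $\|u^*\|\le r$.

Let $\Delta\ge r^2$, $\|w\|\le r$ and $\varphi_t(w)-\varphi_t^*\le\Delta$. Let $\ell_j$ be the tangent plane of $F$ at $o+s_j(u^+-o)$. At the center $o$,
$$\sum_j\kappa_j(F-\ell_j)(o)\le2E_t(x)\le\Delta .$$
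At the points $w_j=o+s_j(w-o)$,
$$\sum_j\kappa_j(F-\ell_j)(w_j)=D_{F^o}(w,u^+)\le D_{\varphi_t}(w,u^+)\le\Delta+2r\eta\le3\Delta .$$
Apply Lemma 4 to $F$ about $o$, with $\Gamma=4\Delta$. Since $\|w-o\|\le4$ and $8^J\ge\Lambda_t$,
$$\nabla^2\varphi_t(w)\preceq500\,\nabla^2F(o)+\big(501+500(\Lambda_t^2\Delta)^{1/3}\big)I.\tag{12}$$

We have $\nabla^2f(x_t)\preceq K^2M_t$ on a subspace of codimension at most $2b_t$. For $t=0$ this follows from (2). For $t\ge1$ it follows from Lemma 3(ii) and $\bar M_{t-1}\preceq M_t$.

In the variable $u$, this gives $\nabla^2F(o)\preceq2\theta^2K^2I$ on a subspace of the same codimension. On that subspace, the right side of (12) is strictly below $\frac14\mu(\Delta)I$, by (6). The Courant–Fischer theorem finishes the proof. ∎

### A.9 Proof of Theorem 1

Lemma 6 gives $f(x_T)-f^*\le\sigma_T/2\le1/(27Q)$ for the normalized problem. With Lemma 1, this proves the accuracy claim.

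**The good event.** Consider step $t$, and suppose that all earlier calls in step 3 succeeded. The exact minimizer of $\Phi_t$ passes (5). By Lemmas 6 and 8, the radius $2$ is therefore $2b_t$-admissible.

Let $r_t$ be the smallest $2b_t$-admissible radius in the grid. It is determined before any randomness is drawn in step $t$. By Lemma 5, $\mathrm{Prox}(r_t)$ returns if its first $O(\log Q)$ calls to Sketch succeed.

Take a union bound over these calls and the calls in step 3. There are $O(T\log Q)=Q^{O(1)}$ of them in total, so all succeed with probability at least $1-\delta$. Assume this event.

**Counting queries.** A query to $\varphi_t$ costs $O(\log Q)$ queries to $f$. Interleaving the radii costs another factor $O(\log Q)$. By Lemmas 3 and 5, step $t$ uses
$$\tilde O\Big(1+\theta K+\frac{b_t+b_{t+1}}\tau+(\Lambda_tr_t)^{1/3}\Big)\tag{13}$$
queries.

To bound $r_t$, apply Lemma 8 again, now to the returned point $x_{t+1}$. This gives $r_t\le2(\sqrt{2E_t(x_{t+1})}+\eta)$. Put $\xi_t=(E_t(x_{t+1})+\eta^2)/\sigma_{t+1}$, so that $\sum_t\xi_t\le1$ by Lemma 6. Then
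$$(\Lambda_tr_t)^{1/3}=O\big(\theta\sigma_{t+1}^{-1/3}\xi_t^{1/6}\big)=O\big(\theta Q^{1/3}\xi_t^{1/6}\big).$$
By concavity, $\sum_t\xi_t^{1/6}\le T^{5/6}$.

Sum (13) over the $T=\tilde O(1/\theta)$ steps, use Lemma 7, and add the queries of Lemma 1. The total is
$$\tilde O\Big(n+\frac1\theta+K+\theta^{1/6}Q^{1/3}+\frac{nQ}{\theta K^4}\Big).$$

**Substituting the parameters.** Recall that $\theta=K^6/(4Q^2)$. Then $\theta^{1/6}Q^{1/3}\le K$, and $1/\theta\le4K$ because $K^7\ge Q^2$. The last term equals $4nQ^3/K^{10}$. If $K=Q^{3/10}$, this is $4n$. Otherwise $K^{11}\ge nQ^3$, and it is at most $4K$.

The total is thus $\tilde O(n+K)$, which implies all the stated bounds. ∎

### A.10 Proof of Corollary 1

Let $S$ have $\lfloor\tau/2\rfloor$ columns. Split the identity matrix into $O(n)$ blocks $E$ of at most $\lceil\tau/2\rceil$ columns. A two-sided query with sketch $[S\ E]$ reveals $E^\top\nabla f(x)$ and $E^\top\nabla^2f(x)S$. So $O(n)$ such queries simulate one rank-$\lfloor\tau/2\rfloor$ query. Apply (8) with a budget of order $k/n$. ∎

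### A.11 Proof of Theorem 2

**The function.** Put $p=2m\lceil k/m\rceil\le4k$. For $v\in\mathbb R^p$, let $(\partial v)_j=v_j-v_{j+1}$, where $v_{p+1}=0$. Split $\{1,\dots,p\}$ into consecutive blocks $\mathcal I$ of length $m$, and set
$$F(v)=\tfrac13\sum_{\mathcal I}\|(\partial v)_{\mathcal I}\|^3-v_1 .$$
This function is convex. The Hessian of $\frac13\|\cdot\|^3$ is $2$-Lipschitz and $\|\partial\|\le2$, so the Hessian of $F$ is $16$-Lipschitz.

Since $v_1=\sum_j(\partial v)_j$, the function separates over blocks in the variables $\partial v$. Each block has minimum $-\frac23m^{3/4}$, attained when all its entries equal $m^{-1/4}$. The minimizer $v^*$ therefore has norm at most $R_0=p^{3/2}m^{-1/4}$.

If $v_j=0$ for all $j>k$, then $\partial v$ vanishes on the last $p/(2m)$ blocks. In that case
$$F(v)-F(v^*)\ge\tfrac13pm^{-1/4}=16R_0^3\cdot\frac{\sqrt m}{48p^{7/2}}\ge16R_0^3\cdot\frac{\sqrt m}{6144\,k^{7/2}}.\tag{14}$$
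By translating and rescaling, we may assume $x_{\rm in}=0$, $L=16$ and $R=R_0$. We take $f(x)=F(U^\top x)$, where $U$ has orthonormal columns $u_1,\dots,u_p$.

**The adversary.** Let $(x_i,S_i)$ be the $i$th query. After query $j\le k$ is submitted, choose $u_j$ orthogonal to

- the earlier columns $u_1,\dots,u_{j-1}$,
- the query points $x_1,\dots,x_j$,
- the columns of $S_i$ for $j-m<i\le j$.

Once the output $\hat x$ is known, choose $u_j$ for $j>k$ by the same rule, using the queries that were made, and also orthogonal to $\hat x$. Each choice is subject to at most $p+k+m\tau\le5k+d/2<d$ linear conditions, so it is possible.

**Consistency.** It remains to check that the answer to query $i$ depends only on $u_1,\dots,u_i$. Put $v=U^\top x_i$, and put $a=U^\top s$ for a column $s$ of $S_i$. By construction, $v_j=0$ for $j\ge i$, and $a_j=0$ for $i\le j\le i+m-1$. Thus $f(x_i)$ and $\nabla f(x_i)$ are determined by $u_1,\dots,u_i$.

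Consider the Hessian in the variables $\partial v$. It vanishes on blocks where $g=(\partial v)_{\mathcal I}$ is zero. Any other block contains an index below $i$, so it ends at an index at most $i+m-2$. On such a block the Hessian is $\|g\|I+gg^\top/\|g\|$.

Both $g$ and $(\partial a)_{\mathcal I}$ are supported on indices below $i$ and are determined by $u_1,\dots,u_{i-1}$. The same therefore holds for the product of this Hessian with $(\partial a)_{\mathcal I}$. Applying $U\partial^\top$ shows that $\nabla^2f(x_i)s$ is determined by $u_1,\dots,u_i$.

The construction is therefore consistent. Since $(U^\top\hat x)_j=0$ for all $j>k$, inequality (14) proves the theorem. ∎
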